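# Exact worst-case complexity of Levenberg-Marquardt methods with generalized regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariizumi, Yamakawa, and Yamashita introduced a Levenberg-Marquardt method (LMM) with Armijo's line search whose regularization term may be any function $\psi(d)$ comparable to $\|d\|^p$. Their global convergence theorem gives no rate. We determine how far it can be quantified.

For every such lower semicontinuous $\psi$ to which their parameter rules apply, we find the exact worst-case order of the number of iterations needed to reach $\|F'(x)^\top F(x)\|\le\varepsilon$. The problems have at least three equations and unknowns, and a sufficiently large fixed bound on the initial residual, the Jacobian, and its Lipschitz constant. The order is $\varepsilon^{-8/3}$ for the cubic term and up to $\varepsilon^{-3}$ for the $L_1$ norm, so both can be slower than steepest descent. Over all deterministic parameter rules based on residuals and Jacobians at the iterates, the best order is $\varepsilon^{-\max\{2,\,4/p-2\}}$. Finally, we show that their method with $\psi(d)=\|d\|^p$, $p>2$, has the sublinear worst-case local rate $k^{-p/(2p-4)}$ at every nondegenerate nonzero-residual minimizer of a $C^2$ problem where the Jacobian is nonzero and not injective.

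Keywords: Nonlinear equation; Levenberg-Marquardt method; Worst-case complexity; Lower bound

## 1. Introduction

Let $F\colon\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We are concerned with the system $F(x)=0$ and its merit function $\phi(x):=\|F(x)\|^2/2$.

Levenberg-Marquardt methods (LMMs) obtain a search direction from a regularized linear least squares problem. Ariizumi, Yamakawa, and Yamashita [1] proposed the subproblem

$$\underset{d\in\mathbb R^n}{\text{minimize}}\quad \theta_k(d):=\|F(x^k)+F'(x^k)d\|^2+\mu_k\psi(d),\tag{1}$$

where, for some $0<\gamma_1\le\gamma_2$ and $p>0$,

$$\gamma_1\|d\|^p\le\psi(d)\le\gamma_2\|d\|^p\quad\text{for all }d\in\mathbb R^n.\tag{2}$$

Their main examples are $\|d\|^2$, $\|d\|_1$, and $\|d\|^3$. For $p\le3$ and under further assumptions, they proved that the method with Armijo's line search converges globally. They also extended the quadratic convergence theory of [2, 3] to it. These results do not distinguish between regularization terms.

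A finer measure is the number of iterations needed to achieve $\|\nabla\phi(x^k)\|\le\varepsilon$. For $\psi(d)=\|d\|^2$ and adaptive parameters, bounds $O(\varepsilon^{-2})$ were given by Ueda and Yamashita [4] and by Marumo, Okuno, and Takeda [5]. The work closest to ours is that of Marumo and Takeda [6]. They obtain the same order for $\psi(d)=\|d\|^p$, $p>2$, with a prescribed parameter schedule and no line search. Lower bounds of order $\varepsilon^{-2}$ are known for steepest descent and related methods [7, 8], and for Gauss–Newton-type methods that move in the span of the Jacobian rows [9]. Without regularization, the Gauss–Newton method with line search can diverge [10]. We know of no earlier complexity result for the class (2).

In this paper, we determine the exact order $\varepsilon^{-\kappa}$ for $m,n\ge3$ and problems with a bounded and Lipschitz continuous Jacobian (Assumption 1, with $L$ sufficiently large). There are three results.

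- For the two parameter rules of [1], recalled below as (R1) and (R2), the exponents are $\max\{p/(p-1),\,4-4/p\}$ and $\max\{4-2/p,\,2\delta/p-1\}$, where $\delta\in[1,2]$ is a parameter of the rules (Theorem 2).
- Over all deterministic rules that use the residuals and Jacobians at the iterates, the best exponent is $\max\{2,\,4/p-2\}$ (Theorem 3). Thus the order $\varepsilon^{-2}$ can be recovered if and only if $p\ge1$.
- For $p>2$ and (R1), slow convergence also occurs on fixed $C^2$ problems. It occurs near every nondegenerate minimizer of $\phi$ with $F\ne0$ and $0<\operatorname{rank}F'<n$. We prove this for $\psi(d)=\|d\|^p$ with Armijo's line search, and for every convex $\psi$ with exact line search (Theorems 4 and 5).

The lower bounds in Theorems 2 and 3 hold for each individual $\psi$, which need not be convex, symmetric, or continuous. Table 1 gives examples.

Table 1: Exact exponents $\kappa$

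| $\psi(d)$ | parameter rule | $\kappa$ |
|---|---|---|
| $\lVert d\rVert^2$ | (R1) | $2$ |
| $\lVert d\rVert^3$ | (R1) | $8/3$ |
| $\lVert d\rVert_1$ | (R2) | $\max\{2,2\delta-1\}$ |
| $\lVert d\rVert_1^2$ | (R2) | $3$ |
| $\sum_i\lvert d_i\rvert^{1/2}$ | best possible | $6$ |

As in Cartis, Gould, and Toint [7, 8], we prescribe the data seen by the algorithm and interpolate them afterwards. Two difficulties arise here. The solution of (1) has no formula and may depend discontinuously on the data. In addition, every long trial step must be rejected without disturbing later iterates. We overcome both by steering the iterates along a planar staircase.

Section 2 describes the method and the problem class. Upper and lower bounds are proved in Sections 3 and 4, and the best parameter rule is found in Section 5. Section 6 treats local convergence, and Section 7 lists remaining questions.

Our notation is as follows. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $A^\dagger$ is the pseudoinverse of $A$. For $p>1$, we put $q:=p/(p-1)$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Here $C$ may depend on $\psi$, the parameters of the algorithm, and the constant $L$ below, but not on $\varepsilon$ or $k$. It may depend on $F$ only in Section 6. The tolerance $\varepsilon>0$ is always sufficiently small.

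## 2. Generalized Levenberg-Marquardt Method and Its Complexity

We fix a lower semicontinuous function $\psi$ satisfying (2), so that (1) has a global solution for every $\mu_k>0$. The restriction $p\le3$ is not needed. We abbreviate

$$s_k:=\|F(x^k)\|,\quad J_k:=F'(x^k),\quad g^k:=\nabla\phi(x^k),\quad \Delta_k:=-(g^k)^\top d^k.$$

**Algorithm 1** (Generalized LMM [1])

1. Take $\alpha,\beta\in(0,1)$ and $x^0\in\mathbb R^n$, and let $k:=0$.
2. Terminate if $g^k=0$.
3. Choose $\mu_k>0$ and compute a global solution $d^k$ of (1).
4. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\phi(x^k+td^k)\le\phi(x^k)-\alpha t\Delta_k.\tag{3}$$
5. Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 2.

A *parameter rule* is a deterministic procedure that computes $\mu_k$ from the data $(x^j,F(x^j),F'(x^j))$, $j\le k$. Ties in (1) are broken by an arbitrary deterministic procedure using the same data. With $\delta\in[1,2]$ and $M>0$, the rules of [1] are the following.

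- **(R1)** $p>1$ and $\mu_k=s_k^{2-p+\delta}$.
- **(R2)** $p\ge1$ and $\mu_k=\min\{s_k^{2-p+\delta},\|g^k\|/M\}$. If $p=1$, we require $\psi(d)\le M\|d\|$ near $d=0$.

**Remark 1.** In [1], (R1) is used when $\psi$ is continuously differentiable at $0$, which forces $p>1$. Otherwise (R2) is used, with $M$ a bound on the subgradients of $\psi$ near $0$. For the $L_1$ norm, one can take $M=\sqrt n$.

We measure complexity on the following standard class.

**Assumption 1.** *For a given constant $L$ and all $x,y\in\mathbb R^n$,*

$$\|F(x^0)\|\le L,\qquad\|F'(x)\|\le L,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|.$$

Let $\mathcal N(\varepsilon)$ be the supremum of $\inf\{k\mid\|g^k\|\le\varepsilon\}$ over all pairs $(F,x^0)$ satisfying Assumption 1. We define

$$\kappa:=\begin{cases}\max\{q,\ 4-4/p\}&\text{for (R1)},\\ \max\{4-2/p,\ 2\delta/p-1\}&\text{for (R2)}.\end{cases}$$

The first inequality of the next lemma comes from [1, Lemma 1].

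**Lemma 1.** *For every parameter rule,*

$$\|J_kd^k\|^2+\gamma_1\mu_k\|d^k\|^p\le2\Delta_k\le4s_k^2.\tag{4}$$

*Moreover, if $\rho>0$ satisfies $2\rho\|J_k\|^2\le\|g^k\|$ and $\mu_k\psi(-\rho g^k/\|g^k\|)\le\rho\|g^k\|$, then $\Delta_k\ge\rho\|g^k\|/4$.*

Proof. We have $\theta_k(d)-\theta_k(0)=2(g^k)^\top d+\|J_kd\|^2+\mu_k\psi(d)$. This is nonpositive at $d^k$, which gives the first inequality. The second follows from $\Delta_k\le s_k\|J_kd^k\|\le s_k\sqrt{2\Delta_k}$. Finally, the same expression is at least $-2\Delta_k$ at $d^k$ and at most $-\rho\|g^k\|/2$ at $-\rho g^k/\|g^k\|$. □

## 3. Upper Bounds for Algorithm 1

We first estimate the progress made in one iteration.

**Lemma 2.** *Suppose that Assumption 1 holds and $d^k\neq0$. Then*

$$s_k^2-s_{k+1}^2\gtrsim\min\left\{\Delta_k,\ \frac{\mu_k^{2/p}\Delta_k^{2-2/p}}{s_k}\right\}.\tag{5}$$

Proof. We omit the index $k$. Let $c:=(1-\alpha)/2$ and $0<t\le\bar t:=c\min\{1,\Delta/(Ls\|d\|^2)\}$. By (4),

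$$\|F(x)+tJd\|^2\le s^2-2t(1-t)\Delta\le s^2.$$

The linearization error is at most $E:=Lt^2\|d\|^2/2\le ct\Delta/(2s)\le s$. Hence

$$\|F(x+td)\|^2\le s^2-2t(1-t)\Delta+3sE\le s^2-2\alpha t\Delta.$$

Thus $t_k\ge\beta\bar t$. Now (5) follows from (3) and $\|d\|^2\lesssim(\Delta/\mu)^{2/p}$. □

**Lemma 3.** *Suppose that Assumption 1 holds, and fix $a\in\mathbb R$. For $B>0$, the number of indices $k$ with $\|g^k\|>\varepsilon$ and $s_k^2-s_{k+1}^2\ge Bs_k^{2-a}$ is at most a constant times*

$$B^{-1}\ \ (a>0),\qquad B^{-1}\log(1/\varepsilon)\ \ (a=0),\qquad B^{-1}\varepsilon^{a}\ \ (a<0).$$

Proof. These indices satisfy $\varepsilon/L<s_k\le L$. Group them according to $s_k\in(\sigma/2,\sigma]$, where $\sigma=2^{-j}L$. Since $\{s_k\}$ is nonincreasing, the decreases within one group add up to at most $\sigma^2$. The group therefore has $O(\sigma^a/B)$ elements. Summing over $j$ proves the claim. □

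**Theorem 1.** *For (R1) and (R2), and for all $m$, $n$, and $L$, we have $\mathcal N(\varepsilon)\lesssim\varepsilon^{-\kappa}$.*

Proof. Consider the iterations with $\|g^k\|>\varepsilon$, and note that $\|g^k\|\le Ls_k\le L^2$. We count them according to which term attains the minimum in (5). Put $a:=5-(4+2\delta)/p$. When $\mu_k=s_k^{2-p+\delta}$, the second term equals $s_k^{2-a}\Delta_k^{2-2/p}$. Below, $c>0$ is a small constant.

Case (i): (R1) with $p\ge2$. Here $\mu_k\lesssim\|g^k\|^{2-p}$, so Lemma 1 with $\rho=c\|g^k\|$ gives $\Delta_k\gtrsim\|g^k\|^2$. Since $a\ge1$, Lemma 3 bounds the number of iterations by $O(\varepsilon^{-2}+\varepsilon^{-(4-4/p)})$.

Case (ii): (R1) with $1<p<2$. Here $\mu_k\lesssim1$, so Lemma 1 with $\rho=c\|g^k\|^{q-1}$ gives $\Delta_k\gtrsim\varepsilon^q$. The number of iterations is

$$O\big(\varepsilon^{-q}+\varepsilon^{-2+\min\{a,0\}}\log(1/\varepsilon)\big).$$

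This is $O(\varepsilon^{-q})$, because $2<q$ and $2-a\le8/p-3<q$. The last inequality is equivalent to $4p^2-11p+8>0$, which always holds.

Case (iii): (R2). Lemma 1 with $\rho=c\|g^k\|$ gives $\Delta_k\gtrsim\varepsilon^2$, so the first term accounts for $O(\varepsilon^{-2})$ iterations. If $\mu_k=\|g^k\|/M$, the second term is $\gtrsim\varepsilon^{4-2/p}$, which accounts for $O(\varepsilon^{-(4-2/p)})$ iterations. By Lemma 3, the number of remaining iterations is $O(\varepsilon^{-(4-4/p)}\log(1/\varepsilon))$ if $a\ge0$, and $O(\varepsilon^{a-4+4/p})=O(\varepsilon^{1-2\delta/p})$ if $a<0$. □

## 4. Lower Bounds for Algorithm 1

In this section, $m,n\ge3$, and $L$ is at least a constant that depends only on $p,\gamma_1,\gamma_2$, and the parameters of the algorithm. We write $x=(u,y,y')\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$ and start from $x^0=0$. Components of $F$ that are not displayed are zero. We fix a smooth nondecreasing function $\chi\colon\mathbb R\to\mathbb R$ that is the identity on $[1/4,2]$ and whose derivative has compact support.

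We begin with a bound that does not involve the line search.

**Lemma 4.** *For every parameter rule, $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-2}$. For (R1), $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-q}$.*

Proof. Let $F(x):=\chi(1-4\varepsilon u)(\cos u,\sin u)$. As long as $1-4\varepsilon u_k\in[1/2,1]$, this number equals $s_k$, and

$$\|g^k\|=4\varepsilon s_k>\varepsilon,\qquad\Delta_k=4\varepsilon s_kd^k_1,\qquad\|J_kd^k\|\ge s_k|d_1^k|.$$

By (4), $0\le d_1^k\le16\varepsilon$. Under (R1), we have $\mu_k\asymp1$, and (4) also gives $\|d^k\|\lesssim\varepsilon^{q-1}$. Thus $1-4\varepsilon u_k$ decreases by $O(\varepsilon^2)$ per iteration, and by $O(\varepsilon^q)$ under (R1). □

### 4.1. Interpolation along a Staircase

If a path alternates between two independent directions, the extension of each step moves away from the whole path. We can therefore raise a function at all long trial points at once. The construction is a smoothed variant of McShane's extension formula [11].

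**Lemma 5.** *For $A,B\ge1$, there exist $\omega=\omega(A,\beta)>0$ and $C=C(A,B,\beta)$ with the following property. Let $a_0,a_1\in\mathbb R^2$ satisfy $\|a_0\|,\|a_1\|\le A$ and $|\det(a_0,a_1)|\ge1/A$, and put $a_{k+2}:=a_k$. Let $y_k,b_k\in\mathbb R^2$ and $w_k\in\mathbb R$, $0\le k\le N$, satisfy $\|b_k\|\le B$ and $|w_{k+1}-w_k|\le B$. Suppose that each $z_k:=y_{k+1}-y_k$ satisfies*

$$\|z_k-\ell_ka_k\|\le\omega\quad\text{for some }\ell_k\in[1/A,A].$$

*Then all $z_k$ are nonzero, and there exists $W\in C^\infty(\mathbb R^2)$ with $\|\nabla W\|,\|\nabla^2W\|\le C$ such that $W(y_k)=w_k$ and $\nabla W(y_k)=b_k$ for $k\le N$, and*

$$W(y_k+\lambda z_k)\ge w_k+B\lambda\quad\text{for all }k<N,\ \lambda\ge1/\beta.\tag{6}$$

Proof. We first find $\omega\in(0,1]$ such that, for all indices and all $\lambda\ge1/\beta$,

$$\|y_l-y_k\|\ge\omega|l-k|,\qquad\|y_k+\lambda z_k-y_l\|\ge\omega(\lambda+|l-k|).\tag{7}$$

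Suppose for the moment that $z_k=\ell_ka_k$ for all $k$. Taking determinants with $a_0$ and $a_1$ shows that

$$\|c_0a_0+c_1a_1\|\ge A^{-2}\max\{|c_0|,|c_1|\}.$$

In particular, $\|y_l-y_k\|\ge|l-k|/(2A^3)$. Let $e:=y_k+\lambda z_k-y_l$. If $l\le k+1$, the coefficients of $e$ in the basis $a_0,a_1$ are nonnegative, and their sum is at least

$$\frac{\lambda+k-l}{A}\ge\frac{1-\beta}{1+\beta}\cdot\frac{\lambda+|l-k|}{A}.$$

If $l\ge k+2$, the coefficient of $a_{k+1}$ is at most $-(l-k)/(3A)$. Hence $l-k\le3A^3\|e\|$, and also $A^{-3}\lambda\le\lambda\|z_k\|\le\|e\|+A^2(l-k)$.

Consequently, (7) holds with $2\omega$ in place of $\omega$, for some $\omega$ depending only on $A$ and $\beta$. Perturbing each $z_k$ by at most $\omega$ changes the two left-hand sides by at most $\omega|l-k|$ and $\omega(\lambda+|l-k|)$. This proves (7) in general.

Now put $\Lambda:=2B+8B/\omega$ and $V:=\min_lV_l$, where

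$$V_l(y):=w_l+b_l^\top(y-y_l)+\Lambda\max\{\|y-y_l\|-\omega/4,\,0\}.$$

The function $V$ is $(B+\Lambda)$-Lipschitz. If $\|y-y_l\|\ge\omega/2$, then $V_l(y)\ge w_l+(4B/\omega)\|y-y_l\|$.

For $\|y-y_k\|\le\omega/4$ and $l\neq k$, (7) therefore gives

$$V_l(y)\ge w_l+2B|l-k|\ge w_k+B\ge V_k(y).$$

Thus $V(y)=w_k+b_k^\top(y-y_k)$ on this ball. For $\|y-y_k-\lambda z_k\|\le\omega/4$ and every $l$, (7) likewise gives

$$V_l(y)\ge w_l+2B(\lambda+|l-k|)\ge w_k+B\lambda.$$

The convolution $W$ of $V$ with a smooth even probability density supported in $\{\|y\|\le\omega/8\}$ has all the required properties. □

### 4.2. Construction of Slow Runs

In the first construction, almost all of the gradient points along $u$, while almost all of the search direction points along $y$.

**Lemma 6.** *For (R1) with $p>2$, we have $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-(4-4/p)}$. For (R2) with $p>1$, we have $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-(4-2/p)}$.*

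Proof. Let $\bar\mu:=1$ for (R1) and $\bar\mu:=2\varepsilon/M$ for (R2), and put $D:=(\varepsilon^2/\bar\mu)^{1/p}$. In both cases $\varepsilon/D\to0$, and the assertion reads $\mathcal N(\varepsilon)\gtrsim D^2/\varepsilon^4$. Let $t$ be the power of $\beta$ in $(\beta\varepsilon^2/D^2,\varepsilon^2/D^2]$. We shall take

$$F(x):=\chi\Big(1-2\varepsilon u+t\varepsilon^2W\Big(\frac y{tD}\Big)\Big)(\cos u,\sin u).\tag{8}$$

If $\nabla W$ and $\nabla^2W$ are bounded independently of $\varepsilon$, then so are $F$, $F'$, and $F''$. Assumption 1 then holds.

*Step 1: the scaled subproblem.* Consider a point where the argument of $\chi$ equals $s\in(1/2,1]$ and $\nabla W=-b$, with $\|b\|\le2$. There

$$\|\nabla\phi\|=2\varepsilon s\sqrt{1+\varepsilon^2\|b\|^2/(4D^2)}>\varepsilon,$$

and $\mu/\bar\mu\to1$ as $(s,\varepsilon)\to(1,0)$. Write $d=(\varepsilon\xi,Dz,Dz')$, $v=(\xi,z,z')$, and $\Psi(v):=D^{-p}\psi(d)$. Then $(\theta(d)-\theta(0))/\varepsilon^2$ equals

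$$Q(v):=s^2\xi^2-2s(2\xi+b^\top z)+\varepsilon^2(2\xi+b^\top z)^2+(\mu/\bar\mu)\Psi(v).$$

We have $\gamma_1\|(z,z')\|^p\le\Psi(v)\le\gamma_2\|v\|^p$ and $p>1$. Hence there is a constant $R\ge3$ such that all minimizers of $Q$ lie in $\mathbb B:=\{\|v\|\le R\}$ whenever $\mu\ge\bar\mu/2$. Put

$$Q_b(v):=\xi^2-4\xi-2b^\top z+\Psi(v).$$

Then $\sup_{\mathbb B}|Q-Q_b|\to0$ as $(s,\varepsilon)\to(1,0)$, uniformly in $b$.

*Step 2: two stable directions.* We tilt the objective so that its minimizer becomes stable. This is the usual device for producing strongly exposed points; see [12]. Choose $\rho\in(0,1]$ with $\gamma_2(2\rho)^p\le\rho$, and put $\sigma:=\rho/(2R^2)$.

Given a unit vector $e\in\mathbb R^2$, let $\bar v$ minimize $Q_e(v)-\sigma\|z\|^2$ over $\mathbb B$, and let $a$ be its $z$-component. For $2\varepsilon/D\le\rho$, comparison with $v=(2,\rho e,0)$ gives

$$-4-2e^\top a-\sigma R^2\le-4-\rho,$$

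that is, $e^\top a\ge\rho/4$. Put $b:=e+\sigma a$, so that $\|b\|\le2$. Since

$$Q_b(v)=Q_e(v)-\sigma\|z\|^2+\sigma\|z-a\|^2-\sigma\|a\|^2,$$

we obtain

$$Q_b(v)\ge Q_b(\bar v)+\sigma\|z-a\|^2\quad\text{for all }v\in\mathbb B.\tag{9}$$

Apply this to any unit vector $e$ to obtain $(a_0,b_0)$, and then to a unit vector $e\perp a_0$ to obtain $(a_1,b_1)$. Then $|\det(a_0,a_1)|\ge\rho^2/16$. Extend both sequences with period two, and take $\omega$ from Lemma 5 with $A:=\max\{R,16/\rho^2\}$.

There is a constant $c\in(0,1/2)$ such that $\mu\ge\bar\mu/2$ and $\sup_{\mathbb B}|Q-Q_b|\le\sigma\omega^2/2$ for $s\in[1-c,1]$ and small $\varepsilon$. For such $s$ and $b=b_k$, (9) shows that every minimizer of $Q$ satisfies $\|z-a_k\|\le\omega$.

*Step 3: the run.* Let $N:=\lfloor c/(8Rt\varepsilon^2)\rfloor$ and $s_k:=1-8Rt\varepsilon^2k$ for $k\le N$. We define $x^k=(u_k,tDy_k,y_k')$ recursively. At $x^k$, we give the algorithm the residual and Jacobian that (8) has when the argument of $\chi$ is $s_k$ and $\nabla W=-b_k$. It returns $d^k=(\varepsilon\xi_k,Dz_k,Dz_k')$, and we set $x^{k+1}:=x^k+td^k$. Thus $y_{k+1}=y_k+z_k$ and $\|z_k-a_k\|\le\omega$.

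Define $w_k$ by $1-2\varepsilon u_k+t\varepsilon^2w_k=s_k$. Then $|w_{k+1}-w_k|=|2\xi_k-8R|\le10R$. Lemma 5, with $B:=10R$ and gradients $-b_k$, provides a function $W$ for which (8) has the prescribed data.

It remains to check that the line search selects $t$. Every larger trial step has the form $\lambda t$ with $\lambda\ge1/\beta$. By (6), the argument of $\chi$ at the trial point is at least

$$s_k+\lambda t\varepsilon^2(B-2\xi_k)\ge s_k.$$

Since $d^k\ne0$, we have $\Delta_k>0$, and (3) fails. The step $t$ is accepted, because

$$\Delta_k=s_k\varepsilon^2(2\xi_k+b_k^\top z_k)\le4R\varepsilon^2,\qquad\phi(x^k)-\phi(x^{k+1})\ge4Rt\varepsilon^2.$$

Hence Algorithm 1 generates $x^0,\dots,x^N$, and $\mathcal N(\varepsilon)>N\gtrsim D^2/\varepsilon^4$. □

In the second construction, the subproblem favors a long step along a direction with a small singular value. For $p<1$, increasing $\mu_k$ cannot shorten this step substantially without making it zero.

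**Lemma 7.** *The following statements hold.*

(a) *If $2\delta>p$ and the parameter rule always satisfies $\mu_k\le s_k^{2-p+\delta}$, then $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-(2\delta/p-1)}$.*

(b) *If $p<1$, then $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-(4/p-2)}$ for every parameter rule.*

Proof. With a small constant $c>0$, put

$$(r,D):=(\varepsilon,\ c\varepsilon^{1-\delta/p})\ \text{ in case (a)},\qquad(r,D):=(1,\ c\varepsilon^{1-2/p})\ \text{ in case (b)}.$$

Then $\varepsilon\le r\le1$, $r/D^2\to0$, and $r/D\to0$. The assertion reads $\mathcal N(\varepsilon)\gtrsim D^2/r$. Let $t$ be the power of $\beta$ in $(\beta r/D^2,r/D^2]$. We shall take

$$F(x):=(2\varepsilon-u,\ r,\ 0)+rt\,(W_1,W_2,W_3)\Big(\frac y{tD}\Big).\tag{10}$$

Again, uniform bounds on $\nabla W_j$ and $\nabla^2W_j$ give uniform bounds on $F'$ and $F''$.

Let $a_0:=(1,0)$, $a_1:=(0,1)$, $a_{i+2}:=a_i$, and $N:=\lfloor1/(40t)\rfloor$. After $i\le N$ nonzero steps, we prescribe

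$$F=(2\varepsilon,\ rf_i,\ 0),\qquad\nabla W_1=0,\qquad\nabla W_2=-a_i,\qquad\nabla W_3=Ka_{i+1},$$

where $f_i:=1-20ti\in[1/2,1]$ and the constant $K$ is chosen later. Then $\|F\|^2\le5r^2$ and $\|\nabla\phi\|\ge2\varepsilon$. For $d=(\xi,Dz,z')$ and $\zeta:=a_i^\top z$, we have

$$\|F+F'd\|^2=(2\varepsilon-\xi)^2+r^2(f_i-\zeta)^2+r^2K^2(a_{i+1}^\top z)^2.$$

At a solution of (1), this is at most $5r^2$. Therefore

$$|\xi|\le5r,\qquad\zeta\le4,\qquad\|z-\zeta a_i\|\le3/K.\tag{11}$$

We claim that every nonzero solution satisfies $\zeta\ge c_0$, where the constant $c_0>0$ does not depend on $K$.

Case (a): The vector $\hat d:=(2\varepsilon,Df_ia_i,0)$ solves the linearized equation, and $\|\hat d\|\le2D$. Since $\mu\lesssim\varepsilon^{2-p+\delta}$, we have

$$\theta(\hat d)\le\mu\gamma_2(2D)^p\le\varepsilon^2/16$$

for small $c$. Hence $|f_i-\zeta|\le1/4$, and $c_0=1/4$ works.

Case (b): Let $G(d):=\|F\|^2-\|F+F'd\|^2$, so that the solutions of (1) maximize $G-\mu\psi$. We have

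$$G(d)\le4\varepsilon\xi-\xi^2+2\max\{\zeta,0\}.$$

Suppose that a solution $d\ne0$ has $\zeta<c_0\le1/32$. Then $G(d)\le4\varepsilon^2+2c_0\le1/8$. The vector $\hat d:=(0,Df_ia_i,0)$ has $G(\hat d)\ge1/4$, so the optimality of $d$ implies $\mu\gamma_2D^p\ge1/8$.

On the other hand, $p<1$ gives

$$4\varepsilon\xi-\xi^2\le(4\varepsilon)^{2-p}|\xi|^p,\qquad\max\{\zeta,0\}\le c_0^{1-p}(\|d\|/D)^p.$$

We insert these bounds into $\gamma_1\mu\|d\|^p\le G(d)$ and multiply by $D^p/\|d\|^p$. This yields

$$\frac{\gamma_1}{8\gamma_2}\le\gamma_1\mu D^p\le4^{2-p}c^p+2c_0^{1-p},$$

which is false for small $c$ and $c_0$. The claim follows.

Take $\omega$ from Lemma 5 with $A:=\max\{4,1/c_0\}$, and put $K:=3/\omega$. As in Lemma 6, we run $N$ iterations on the prescribed data with $x^{k+1}:=x^k+td^k$. If $d^k=0$, the point and its data remain unchanged. Denote the point reached after $i$ nonzero steps by $(u_i,tDy_i,y_i')$.

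By (11) and the claim, Lemma 5 applies with $B:=\max\{20,K\}$, the prescribed gradients, and the values

$$W_1(y_i)=u_i/(rt),\qquad W_2(y_i)=-20i,\qquad W_3(y_i)=0.$$

The resulting mapping (10) has the prescribed data and satisfies Assumption 1.

Let $d^k\ne0$. All components of $F(x^k)$ are nonnegative. By (6) and $|\xi|\le5r$, none of them is smaller at $x^k+\lambda td^k$ when $\lambda\ge1/\beta$, so these trial steps are rejected. The step $t$ is accepted, because it decreases $\phi$ by at least $10r^2t$, while $\Delta_k\le10r^2$ by (4). Hence $\mathcal N(\varepsilon)>N\gtrsim D^2/r$. □

**Theorem 2.** *Let $m,n\ge3$ and $\alpha,\beta\in(0,1)$, and let $\psi$ be lower semicontinuous and satisfy (2). Suppose that (R1) or (R2) is used and that $L$ is sufficiently large. Then*

$$\mathcal N(\varepsilon)\asymp\varepsilon^{-\kappa}.$$

*In particular, the order is $\varepsilon^{-2}$ exactly for (R1) with $p=2$ and for (R2) with $p=1$ and $\delta\le3/2$.*

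Proof. The upper bound is Theorem 1. For (R1), the lower bound follows from Lemma 4 if $p\le2$ and from Lemma 6 if $p>2$. For (R2), the exponent $4-2/p$ is given by Lemma 4 if $p=1$ and by Lemma 6 if $p>1$. When $2\delta/p-1$ is larger, Lemma 7(a) applies. □

## 5. Best Possible Parameter Rule

We now ask whether another choice of $\mu_k$ removes the loss in Theorem 2. For any $p>0$, consider the following rule.

- **(R3)** $\mu_k=\gamma_2^{-1}\min\{1,s_k\}\,\|g^k\|\,\rho_k^{1-p}$, where $\rho_k:=\|g^k\|/(2+2\|J_k\|^2)$.

Under Assumption 1, $\mu_k\asymp s_k\|g^k\|^{2-p}$. For $p>2$ and $\|g^k\|\asymp\varepsilon$, this is the order of magnitude of the prescribed schedules in [6].

**Theorem 3.** *Let $m,n\ge3$ and $\alpha,\beta\in(0,1)$, and let $\psi$ be lower semicontinuous and satisfy (2) with any $p>0$. Suppose that $L$ is sufficiently large, and put $\kappa^*:=\max\{2,\,4/p-2\}$. Then every parameter rule satisfies $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-\kappa^*}$, and (R3) satisfies $\mathcal N(\varepsilon)\asymp\varepsilon^{-\kappa^*}$.*

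Proof. The lower bound follows from Lemmas 4 and 7(b). For (R3), Lemma 1 with $\rho=\rho_k$ gives $\Delta_k\gtrsim\|g^k\|^2$. Hence the first term in (5) accounts for $O(\varepsilon^{-2})$ iterations.

If $p\ge1$, the second term is $\gtrsim s_k^{2/p-1}\|g^k\|^2$. Lemma 3 with $a=3-2/p>0$ then gives $O(\varepsilon^{-2})$ iterations.

If $p<1$, the exponent of $\Delta_k$ in (5) is negative, and we use $\Delta_k\le2s_k^2$. The second term is then $\gtrsim s_k^{3-2/p}\|g^k\|^{4/p-2}$. Lemma 3 with $a=2/p-1>0$ gives $O(\varepsilon^{-(4/p-2)})$ iterations. □

**Remark 2.** Rule (R3) is compatible with the local theory of [1]. Suppose that $\|F\|$ provides a local error bound near a solution, and let $\bar x$ be a solution nearest to $x^k$. Locally,

$$(g^k)^\top(x^k-\bar x)\ge s_k^2-\tfrac L2s_k\|x^k-\bar x\|^2\ge\tfrac12s_k^2.$$

Hence $\|g^k\|\asymp s_k$ and $\mu_k\asymp s_k^{3-p}$. This is Assumption 4 of [1] with $\delta=1$.

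## 6. Local Convergence at Nonzero-Residual Minimizers

The mappings of Section 4 depend on $\varepsilon$. We now show that, for $p>2$, the zigzag behind Lemma 6 also arises on fixed problems.

**Assumption 2.**

(1) *The function $\psi$ is convex, $p>2$, and (R1) is used.*

(2) *The mapping $F$ is twice continuously differentiable near $x^*$, with $F(x^*)\ne0$ and $\nabla\phi(x^*)=0$. The matrix $H:=\nabla^2\phi(x^*)$ is positive definite, and $J_*:=F'(x^*)$ satisfies $0<\operatorname{rank}J_*<n$.*

**Remark 3.** If $m\le n$, the condition $\operatorname{rank}J_*<n$ is automatic, since $J_*^\top F(x^*)=0$. A simple example is $F(x)=(x_1,\,1+x_2^2)$ with $x^*=0$.

For $x$ near $x^*$, we write $g,J,\mu,d,\Delta$ for the quantities of Algorithm 1 at $x$. We have $\mu\asymp1$, $\|g\|\asymp\|x-x^*\|$, and $\phi(x)-\phi(x^*)\asymp\|g\|^2$. By (4), $d\to0$ as $x\to x^*$. Hence a descent sequence with step sizes in $[0,1]$ stays near $x^*$ if it starts sufficiently close. Moreover, uniformly in $t\in(0,1]$,

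$$\phi(x+td)-\phi(x)=-t\Delta+\tfrac12t^2d^\top Hd\,(1+o(1)).\tag{12}$$

By convexity and (2), there exists $\eta\in\partial\psi(d)$ such that

$$2g+2J^\top Jd+\mu\eta=0,\qquad\eta^\top d\ge\gamma_1\|d\|^p,\qquad\|\eta\|\le2^p\gamma_2\|d\|^{p-1}.\tag{13}$$

Let $P$ be the orthogonal projection onto $\ker J_*$. We put $\nu:=2-4/p>0$ and

$$r=r(x):=\big(g^\top(J_*^\top J_*)^\dagger g\big)^{1/2},\qquad w=w(x):=\frac{Pg}{r^{2/q}},\qquad z:=\frac{Pd}{r^{2/p}}.$$

Note that $r\asymp\|(I-P)g\|$, $2/p<1<2/q<2$, and $\nu=2/q-2/p$.

**Lemma 8.** *Suppose that Assumption 2 holds, and let $x\to x^*$ with $r>0$ and $w$ bounded. Then, uniformly, $z=O(1)$, $(I-P)d=O(r)$, and*

$$\mu P\eta=-2r^{2/q}(w+o(1)),\qquad\Delta=r^2(1-w^\top z+o(1)).\tag{14}$$

*If $t=\vartheta r^\nu$ with $\vartheta$ bounded, then*

$$r(x+td)=r(1+o(1)),\qquad w(x+td)=w+\vartheta PHz+o(1).\tag{15}$$

Proof. We have $\|x-x^*\|=O(r)$, and hence $J=J_*+O(r)$. Thus $\|(I-P)d\|\lesssim\|Jd\|+r\|d\|$. By (4),

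$$\|Jd\|^2+\|d\|^p\lesssim\Delta\lesssim r\|Jd\|+r^{2/q}\|d\|.$$

Young's inequality gives $Jd=O(r)$ and $d=O(r^{2/p})$. Consequently, $(I-P)d=O(r)$ and $\eta=O(r^{2/q})$.

Since $PJ^\top=O(r)$, applying $P$ to the equation in (13) gives the first formula in (14). The same equation gives $J_*^\top J_*d=-g+o(r)$, so that

$$(I-P)d=-(J_*^\top J_*)^\dagger g+o(r).$$

This proves the second formula. Finally, $td=\vartheta r^{2/q}(z+o(1))$. The gradient therefore changes by $\vartheta r^{2/q}(Hz+o(1))=o(r)$, which yields (15). □

In the next theorem, a run that terminates at $x^*$ is continued as a constant sequence.

**Theorem 4.** *Suppose that Assumption 2 holds with $\psi(d)=\|d\|^p$. For all $\alpha,\beta\in(0,1)$ and every sufficiently small neighborhood $U$ of $x^*$, the iterates of Algorithm 1 satisfy*

$$\sup_{x^0\in U}\|x^k-x^*\|\asymp k^{-p/(2p-4)}\qquad(k\to\infty).$$

Proof. Let $E_k:=\phi(x^k)-\phi(x^*)$. Lemmas 1 and 2, applied near $x^*$, give $\Delta_k\gtrsim\|g^k\|^2$ and $E_k-E_{k+1}\gtrsim E_k^{1+\nu/2}$. Hence $E_k^{-\nu/2}$ grows at least linearly. Since $1/\nu=p/(2p-4)$, this proves the upper bound.

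For the lower bound, let $\lambda$ be the largest eigenvalue of $PHP$, and let $S$ be the unit sphere of its eigenspace. Put $h:=p\|F(x^*)\|^{2-p+\delta}/2$. Define positive numbers $\bar z,\bar w,\bar\vartheta$ by

$$(1-\alpha)\Big(1+\frac1{h\bar z^p}\Big)=\beta^{-1/2},\qquad\bar w:=h\bar z^{p-1},\qquad\bar\vartheta:=\frac{2\bar w}{\lambda\bar z},$$

and put $v:=w/\bar w$. Let $\sigma>0$ be a small constant and $t$ a power of $\beta$. We call a point near $x^*$ *good* if

$$\operatorname{dist}(v,S)\le\sigma,\qquad|tr^{-\nu}-\bar\vartheta|\le\sigma^2.\tag{16}$$

In the rest of the proof, $o(1)$ refers to $t\to0$.

At a good point, (14) gives $h\|z\|^{p-2}z=-w+o(1)$, that is, $z=-\bar z\|v\|^{q-2}v+o(1)$. Therefore

$$\frac{2(1-\alpha)\Delta}{d^\top Hd}=r^\nu\left(\frac{2(1-\alpha)(1+\bar w\bar z)}{\lambda\bar z^2}+O(\sigma)+o(1)\right)=t\big(\beta^{-1/2}+O(\sigma)+o(1)\big).$$

By (12), the line search rejects all trial steps of size at least $t/\beta$ and accepts $t$. By (15), the next value of $v$ is

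$$v^+=v-2\lambda^{-1}\|v\|^{q-2}PHv+O(\sigma^2)+o(1).$$

Write $v=(1+a)e+v'$, where $e\in S$, the vector $v'\in\ker J_*$ is orthogonal to $S$, and $a^2+\|v'\|^2\le\sigma^2$. Then

$$v^+=-\big(1+(2q-3)a\big)e+(I-2\lambda^{-1}PH)v'+O(\sigma^2)+o(1).$$

We have $|2q-3|<1$. On the orthogonal complement of $S$ in $\ker J_*$, the operator $I-2\lambda^{-1}PH$ is symmetric with eigenvalues in $(-1,1)$. Hence $\operatorname{dist}(v^+,S)\le\sigma$ if first $\sigma$ and then $t$ are small enough.

Since $\nabla\phi$ is a local diffeomorphism and $0<\operatorname{rank}J_*<n$, we can choose $x^0\in U$ with $v\in S$ and $r(x^0)=r_0:=(t/\bar\vartheta)^{1/\nu}$. Suppose that $x^0,\dots,x^{k-1}$ are good. Then $x^k$ satisfies the first condition in (16), and Lemma 8 gives

$$\|(I-P)(x^k-x^0)\|\lesssim ktr_0,\qquad\|P(g^k-g^0)\|\lesssim r_0^{2/q}.$$

Since $\phi$ is strongly convex near $x^*$,

$$\|x^k-x^0\|^2\lesssim(g^k-g^0)^\top(x^k-x^0)\lesssim\big(ktr_0+r_0^{2/q}\big)\|x^k-x^0\|.$$

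Thus $r(x^k)/r_0=1+O(kt)+o(1)$. By induction, $x^k$ is good for all $k\le c/t$, where $c>0$ is a constant.

Given a large $k$, choose $t\in(\beta c/k,c/k]$. Then $\|x^k-x^*\|\gtrsim r_0\asymp k^{-1/\nu}$. □

The initial point in this lower bound depends on $k$. With an exact line search, the same slow rate holds along entire sequences and for every convex $\psi$.

**Theorem 5.** *Suppose that Assumption 2 holds, and replace Step 4 of Algorithm 1 by the minimization of $\phi(x^k+td^k)$ over $t\in[0,1]$. Then every neighborhood of $x^*$ contains a nonempty open set of initial points for each of which*

$$\|x^k-x^*\|\asymp k^{-p/(2p-4)}\qquad(k\to\infty).$$

Proof. Put $X:=w^\top(PHP)^\dagger w\asymp\|w\|^2$. Let $x\to x^*$ with $X$ in a compact subinterval of $(0,\infty)$. From (13), (14), and $\eta^\top(I-P)d=o(r^2)$, we obtain

$$\|w\|\lesssim\|z\|^{p-1}+o(1),\qquad\|z\|^p\lesssim-w^\top z+o(1).$$

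For $x$ close enough to $x^*$, it follows that

$$\|z\|\asymp\|w\|^{q-1},\qquad-w^\top z\asymp\|w\|\|z\|,\tag{17}$$

with constants that do not depend on the interval.

The derivative of $t\mapsto\phi(x+td)$ is $-\Delta+t\,d^\top Hd\,(1+o(1))$ on $[0,1]$. The exact step is therefore $\vartheta r^\nu$, where $\vartheta=(1-w^\top z)/(z^\top Hz)+o(1)$. By (15), the next value of $X$ is

$$X^+=X+2\vartheta w^\top z+\vartheta^2z^\top Hz+o(1)=X-\frac{(w^\top z)^2}{z^\top Hz}+\frac1{z^\top Hz}+o(1).$$

The Cauchy–Schwarz inequality gives $(w^\top z)^2\le Xz^\top Hz$. Together with (17), this yields constants $c\in(0,1)$ and $C>0$, independent of the interval, such that

$$cX^{1-q}-o(1)\le X^+\le(1-c)X+CX^{1-q}+o(1).$$

Since $(q-1)^2<1$, there exists $R>1$ with

$$(1-c)R+C(c/2)^{1-q}R^{(q-1)^2}<R.$$

Hence, near $x^*$, the iteration preserves the conditions $r>0$ and $X\in[cR^{1-q}/2,\,R]$. Because $\nabla\phi$ is a local diffeomorphism, the set defined by these conditions has interior points arbitrarily close to $x^*$.

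On this set, $E_k:=\phi(x^k)-\phi(x^*)\asymp r^2$, and (12) gives

$$E_k-E_{k+1}\asymp\frac{\Delta^2}{d^\top Hd}\asymp r^{2+\nu}\asymp E_k^{1+\nu/2}.$$

Therefore $E_{k+1}^{-\nu/2}-E_k^{-\nu/2}\asymp1$, and the assertion follows. □

**Remark 4.** For the cubic term, the rate in Theorems 4 and 5 is $k^{-3/2}$. In contrast, for (R3) with $p\ge1$, the estimates in the proof of Theorem 3 give $E_k-E_{k+1}\gtrsim E_k$. With that rule, Algorithm 1 converges linearly near the same minimizers.

## 7. Conclusions

We determined the exact worst-case order of the generalized LMM for $m,n\ge3$ under Assumption 1 with sufficiently large $L$. With the parameter rules of [1], the order is worse than $\varepsilon^{-2}$ except in the two cases listed in Theorem 2. Rule (R3) removes this loss for $p\ge1$. For $p<1$, it attains the order $\varepsilon^{-(4/p-2)}$, which no parameter rule in the sense of Section 2 can improve.

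Several questions remain. The constructions in Lemmas 6 and 7 bound only the first two derivatives of $F$ uniformly, so the global exponents under bounds on higher derivatives are not determined here. We have not treated rules that are randomized or that use residuals at rejected trial points. Finally, our constants depend on $\gamma_2/\gamma_1$, and hence on $n$ for the $L_1$ norm. Their sharp dependence on the dimension would be of interest when $m\ll n$.
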